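# Local Readouts of Distributed Nesterov Gradient Descent: Linear Convergence for Analytic Strongly Convex Objectives and Rates under Finite Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed gradient descent with Nesterov momentum sends one vector per round and keeps no dual or tracking variable, but its iterates are biased. We show that each agent can remove the bias on its own. We discretize a distributed Nesterov flow whose gradient coefficient decays as $t^{-2}$. Each agent outputs a signed combination of its own iterates, with weights that depend on neither the data nor the graph.

Consider a fixed undirected graph with condition number $\kappa$, and $L$-smooth convex quadratics with a $\mu$-strongly convex average. A run tuned to accuracy $\epsilon$ needs $\mathcal O(\sqrt{\kappa L/\mu}\ln\epsilon^{-1})$ rounds, which matches the worst-case lower bound for first-order gossip methods. Under a uniform strong convexity condition, linear convergence extends to smooth convex objectives that are analytic near the minimizer, with an instance-dependent factor. It holds even without momentum.

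If the gradients only have Hölder smoothness of order $s>1$, the objective error after $K$ rounds is $\mathcal O(K^{-4s})$. On every connected graph, no readout improves this exponent, for any momentum in $[0,1]$ and any admissible, horizon-independent, nonincreasing gradient coefficients whose consecutive ratios tend to one. The readout amplifies noise, and all theorems assume exact gradients.

## 1 Introduction

In sensor networks, power systems and collaborative learning, agents must often minimize the average of their private objectives by exchanging messages with neighbors. Communication is usually the scarce resource. Algorithms are therefore judged by how many rounds they need and by what they send in each round.

The simplest algorithm is distributed gradient descent (DGD) [2], which adds a local gradient step to a consensus step. Local gradients do not vanish at the optimum, so DGD has a bias of the order of its step size [3]. The standard remedies change the dynamics by adding a dual variable [4] or a gradient tracker [5]. Below we compare accelerated methods by their communication rounds, writing $\kappa$ for the condition number of the graph.

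- (i) For strongly convex optimization, dual and primal-dual methods reach accuracy $\epsilon$ in $\mathcal O(\sqrt{\kappa L/\mu}\ln\epsilon^{-1})$ rounds, which is optimal in the worst case [6, 7]. The penalty method APM-C [8] uses inner consensus loops and pays a second logarithm. Ren, Wang and Shi [1] add only momentum to DGD, and report $\mathcal O(\sqrt\kappa\,\epsilon^{-1/2}\ln\epsilon^{-1})$ rounds for their algorithm DNGD-SC.
- (ii) For convex optimization, D-NG [9] has error $\mathcal O(\ln K/K)$ after $K$ rounds, and $\mathcal O(1/K)$ is reported for DNGD-C [1]. Inner consensus loops reduce the number of rounds to $\mathcal O(\sqrt{\kappa/\epsilon}\ln\epsilon^{-1})$ [8].

The aim of [1] is to accelerate DGD without further communicated states or rounds. The bounds there concern the last iterate, but an agent observes its whole trajectory, and processing it costs no communication. In this paper, we study how much that trajectory reveals about the optimum. The main contributions are as follows.

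- (i) We propose DNGD-R, a distributed Nesterov recursion followed by a local weighted sum. For convex quadratics with a strongly convex average, it attains the optimal number of rounds from arbitrary initial positions. Under uniform strong convexity (Assumption 1), it converges linearly for all objectives that are analytic near the minimizer. So does plain DGD with a step size proportional to $1/k$, followed by the same sum. In these results the coefficients are tuned to the target accuracy.
- (ii) Under the same convexity assumption, and for gradients of Hölder order $s>1$, one fixed run gives error $\mathcal O(K^{-4s})$. We prove that no readout, linear or not, has a better exponent within a broad class of fixed coefficient sequences.

**Table 1.** Communication rounds for strongly convex optimization. The factor $\Lambda$ is specified in (8).

| Algorithm | Objectives | Rounds for $\epsilon$ | Extra cost |
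|---|---|---|---|
| DNGD-SC [1] | smooth | $\mathcal O(\sqrt\kappa\,\epsilon^{-1/2}\ln\epsilon^{-1})$ | none |
| APM-C [8] | smooth | $\mathcal O(\sqrt{\kappa L/\mu}\ln^2\epsilon^{-1})$ | inner consensus loops |
| [6, 7] | smooth | $\mathcal O(\sqrt{\kappa L/\mu}\ln\epsilon^{-1})$ | dual variables |
| DNGD-R | quadratic | $\mathcal O(\sqrt{\kappa L/\mu}\ln\epsilon^{-1})$ | local weighted sum |
| DNGD-R | analytic near the minimizer | $\mathcal O(\Lambda\sqrt{\kappa L/\mu}\ln\epsilon^{-1})$ | local weighted sum |
| DNGD-R | gradients of order $s>1$ | $\mathcal O(\epsilon^{-1/(4s)})$ | local weighted sum |

Our work builds on Richardson extrapolation. Fiacco and McCormick [10] extrapolate minimizers of penalized problems, and Bach [11] studies extrapolation of iterates and of regularization parameters. The closest work is that of Versini, Mangold and Dieuleveut [12], who combine decentralized runs with different step sizes to cancel the first-order bias. Our weights are Salzer's [13]. The use of flows follows [1, 14], and friction proportional to the square root of a vanishing coefficient appears in [16].

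Cancelling $m$ orders with separate runs, each solved to accuracy $2^{-m}$, takes order $m^2$ rounds. The new step here is an expansion of a *single* trajectory with estimates uniform in $m$, which cancels $m$ orders in $\mathcal O(m)$ rounds.

***Notation.*** $\|\cdot\|$ is the Euclidean norm, or the induced norm of a linear or multilinear map. $A^+$ is the pseudoinverse of $A$, and $\otimes$ is the Kronecker product. A function is $L$-smooth if its gradient is $L$-Lipschitz. A vector such as $x_k=[x_{1,k};\dots;x_{n,k}]$ stacks the vectors of all agents.

## 2 Problem Definition

### 2.1 Distributed Optimization

Agents $i=1,\dots,n$, with $n\ge2$, hold convex $L$-smooth functions $f_i:\mathbb R^d\to\mathbb R$. They seek a minimizer $x^*$ of

$$f(x)=\frac1n\sum_{i=1}^n f_i(x).\tag{1}$$

Write $f^*=f(x^*)$ and $F(x_1,\dots,x_n)=\sum_i f_i(x_i)$. The communication graph is fixed, undirected and connected. Its weighted Laplacian $\mathbf L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$, and $\kappa=\lambda_n/\lambda_2$.

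### 2.2 Distributed Nesterov Gradient Descent and Its Readouts

We consider the recursion

$$\begin{aligned}y_{i,k}&=x_{i,k}+\theta_k(x_{i,k}-x_{i,k-1}),\\ x_{i,k+1}&=y_{i,k}-\eta\sum_j\mathbf L_{ij}y_{j,k}-\beta_k\nabla f_i(y_{i,k}).\end{aligned}\tag{2}$$

It starts at an index $k_0$ with $x_{k_0-1}=x_{k_0}$. The initial positions of different agents need not agree. Each iteration is one round, in which agent $i$ evaluates one gradient and transmits $y_{i,k}$. With $\mathcal L=\eta\mathbf L\otimes I_d$, the corresponding flow [1] is

$$\ddot X+\alpha(t)\dot X+\mathcal LX+\beta(t)\nabla F(X)=0.\tag{3}$$

A *readout* is a rule by which agent $i$ computes an estimate $\hat x_i$ after the run. It does not affect (2). We measure the initial distance and the heterogeneity by

$$R=\|x_{k_0}-\mathbf 1_n\otimes x^*\|,\qquad Z=\frac{\|\nabla F(\mathbf 1_n\otimes x^*)\|}{\sqrt{\mu L}},$$

where $\mu$ is the strong convexity constant introduced below.

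### 2.3 Problem of Interest

Can a readout of (2) match the communication complexity of methods with dual variables? How does the best achievable rate depend on the regularity of the objectives?

## 3 Analytic Objectives with Linear Convergence

We use the following two assumptions.

**Assumption 1.** There is $\mu>0$ such that, for all $x_1,\dots,x_n$, the function $w\mapsto\frac1n\sum_i f_i(x_i+w)$ is $\mu$-strongly convex. □

For quadratics, this only asks that $f$ be $\mu$-strongly convex. In general, it holds if each $f_i$ is $\mu_i$-strongly convex and the $\mu_i\ge0$ have mean $\mu$.

**Assumption 2.** For some $\rho\in(0,\infty]$, each $f_i$ equals its Taylor series within distance $\rho$ of $x^*$, and $\|\nabla^{p+1}f_i(x^*)\|\le p!\,L\rho^{1-p}$ for all $p\ge2$. □

Any functions that are real analytic near $x^*$ satisfy this for some $\rho>0$. Quadratics satisfy it with $\rho=\infty$. Piecewise polynomial losses, such as the Huber loss, satisfy it unless $x^*$ lies on a boundary between pieces.

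### 3.1 The Flow and Its Expansion

The following formal calculation motivates the algorithm and is not used in the proofs. In (3), take

$$\alpha(t)=\frac{2r+1}{t},\qquad\beta(t)=\frac{2r^2}{\mu t^2}.\tag{4}$$

Let $F$ be quadratic with Hessian $H$, and substitute $X(t)=\mathbf 1_n\otimes x^*+\sum_{j\ge2}u_jt^{-j}$. Matching powers gives

$$\mathcal Lu_{j+2}+\Big(\frac{2r^2}{\mu}H-j(2r-j)I\Big)u_j=0,\qquad j\ge2.$$

Since $j(2r-j)\le r^2$, the matrix in parentheses is positive definite on the consensus subspace. The equations can therefore be solved order by order.

Thus the bias should be a series in $1/t$ with no constant term, and extrapolation to $1/t=0$ should remove it. Transients decay roughly as $t^{-r}$. If $r$ is proportional to the length of the run, they are exponentially small.

### 3.2 Nesterov Flow Inspired Discrete-time Algorithm

Fix an integer $m\ge2$ and set

$$\eta=\frac1{2\lambda_n},\qquad h=\Big\lceil\sqrt{8\kappa L/\mu}\Big\rceil,\qquad r=50m.$$

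Distributed Nesterov Gradient Descent with Readout (DNGD-R) runs (2) with

$$k_0=rh,\qquad\theta_k=\frac{k-r-1}{k+r},\qquad\beta_k=\frac{2r^2}{\mu k^2}.\tag{5}$$

For an integer spacing $\ell$ with $m\ell\ge k_0$, agent $i$ outputs

$$\hat x_i=\sum_{j=0}^m w_j\,x_{i,(m+j)\ell},\qquad w_j=\frac{(-1)^{m-j}(m+j)^m}{j!\,(m-j)!}.\tag{6}$$

For example, $m=2$ gives $\hat x_i=2x_{i,2\ell}-9x_{i,3\ell}+8x_{i,4\ell}$. The sum can be accumulated in one local vector.

The quantity $m!\sum_jw_j(m+j)^{-p}$ is the $m$-th finite difference of $t^{m-p}$. Together with $m^m\le e^mm!$, this gives

$$\sum_jw_j=1,\qquad\sum_j\frac{w_j}{(m+j)^p}=0\quad(1\le p\le m),\qquad\sum_j|w_j|\le(4e)^m\le11^m.\tag{7}$$

In the next three statements, the integers $\Lambda$ and $m$ satisfy

$$\Lambda\ge\max\Big\{2,\frac{480LZ}{\mu\rho}\Big\},\qquad2^m\ge\frac{240hLR}{\mu\rho}.\tag{8}$$

For quadratics, $\Lambda=2$ and every $m\ge2$ are allowed.

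**Lemma 1.** Let Assumptions 1 and 2 and condition (8) hold. There are vectors $u_2,\dots,u_m$ such that the iterates of DNGD-R satisfy, for all $k\ge\Lambda k_0$,

$$\Big\|x_k-\mathbf 1_n\otimes x^*-\sum_{j=2}^m\frac{u_j}{k^j}\Big\|\le8\Lambda h^2(R+6Z)\Big(\frac{\Lambda k_0}{k}\Big)^{m-1}.$$

The proof is in Appendix A. The threshold $\Lambda k_0$ grows only linearly with $m$, which leads to our main result.

**Theorem 1.** Let Assumptions 1 and 2 and condition (8) hold, and take $\ell=1100\Lambda h$. Then DNGD-R uses at most $2200\Lambda hm$ rounds, and every agent satisfies

$$\|\hat x_i-x^*\|\le176\,\Lambda h^2(R+6Z)\,2^{-m}.\tag{9}$$

Hence $f(\hat x_i)-f^*\le\epsilon$ is reached in $\mathcal O(\Lambda\sqrt{\kappa L/\mu}\ln\epsilon^{-1})$ rounds as $\epsilon\to0$. For quadratic objectives, the number of rounds is

$$\mathcal O\Big(\sqrt{\frac{\kappa L}{\mu}}\,\ln\Big(2+\frac{\kappa L^2(R+Z)^2}{\mu\epsilon}\Big)+\sqrt{\frac{\kappa L}{\mu}}\,\ln\frac{\kappa L}{\mu}\Big),$$

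with an absolute constant. □

Scaman et al. [6] construct, for each $\kappa$, a weighted graph and $L$-smooth, $\mu$-strongly convex quadratics in high dimension that require $\Omega(\sqrt{\kappa L/\mu}\ln\epsilon^{-1})$ rounds when $L/\mu$ is large. Their bound covers every method whose vectors stay in the span of local gradients and received vectors, including DNGD-R. The quadratic case of Theorem 1 is therefore optimal in the worst case as $\epsilon\to0$.

Momentum provides the square root in this bound. Linear convergence holds without it.

**Theorem 2.** Let Assumptions 1 and 2 and condition (8) hold. Run (2) with $\theta_k=0$, $\beta_k=2r/(\mu k)$ and $k_0=rh^2$, and apply (6) with $\ell=1100\Lambda h^2$. Then (9) holds after at most $2200\Lambda h^2m$ rounds. Thus DGD with this readout needs $\mathcal O(\Lambda\kappa(L/\mu)\ln\epsilon^{-1})$ rounds. □

Both theorems are proved in Appendix B.

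**Remark 1.** In Theorem 1, $\beta_k$ decreases over the whole run by the factor $(44\Lambda)^2$, however small $\epsilon$ is. By (2), one of any three consecutive iterates $x_{k-1},x_k,x_{k+1}$ is at distance at least $\beta_kZ\sqrt{\mu L}/4$ from $\mathbf 1_n\otimes x^*$. So when $Z>0$, the run stays biased by an amount independent of $\epsilon$, and the accuracy comes from the readout. □

**Remark 2.** The readout amplifies errors. For quadratics, errors of norm $\delta$ in each update change $x_k$ by at most $k^2\delta$, by (18) below. They change the output by at most $11^m(2m\ell)^2\delta$. Hence $\mathcal O(\ln\epsilon^{-1})$ digits suffice, but the guarantee does not extend to stochastic gradients. DNGD-R also evaluates a gradient in every round, which is a factor $\sqrt\kappa$ more than the optimal count in [7]. We have not optimized the numerical constants. □

## 4 Finite Smoothness with Polynomial Convergence

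We now replace analyticity by finitely many derivatives.

**Assumption 3.** Let $s>1$, $p=\lceil s\rceil$ and $M>0$. Each $f_i$ is of class $C^p$, satisfies $\|\nabla^jf_i\|\le M$ for $3\le j\le p$, and satisfies

$$\|\nabla^pf_i(x)-\nabla^pf_i(x')\|\le M\|x-x'\|^{s+1-p}\quad\text{for all }x,x'.\qquad\square$$

For instance, $s=2$ means that the Hessians are Lipschitz. Fix the graph, the constants $0<\mu<L$ and $M$, and bounds $\bar R,\bar Z>0$. Let $\mathcal C_s$ be the class of objectives and initial positions, in any dimension, that satisfy Assumptions 1 and 3 with $R\le\bar R$ and $Z\le\bar Z$.

### 4.1 Convergence Analysis

**Theorem 3.** Run DNGD-R with $m=\lceil2s\rceil+1$. After $K$ rounds, apply (6) with $\ell=\lfloor(K+k_0)/(2m)\rfloor$. There are constants $C$ and $K_0$, depending only on $s,\mu,L,M,\kappa,\bar R,\bar Z$, such that

$$f(\hat x_i)-f^*\le CK^{-4s}$$

for all instances in $\mathcal C_s$, all agents and all $K\ge K_0$. □

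The proof is in Appendix B. Here the run does not depend on $K$. Lipschitz Hessians already give the rate $K^{-8}$.

### 4.2 Limits of All Readouts

Consider (2) with $k_0=0$ and a fixed $\eta>0$. Call the coefficients *admissible* if

$$\theta_k\in[0,1],\qquad\beta_k>0,\qquad\eta\lambda_n+\beta_kL\le1.$$

Let the readout of agent $i$ be any function of the graph, the coefficients, the entire function $f_i$, and the iterates and gradients of *all* agents during the first $K$ rounds. Define

$$\mathrm{Err}_K=\inf_{\text{readouts}}\ \sup_{\mathcal C_s}\ \max_i\,\big(f(\hat x_i)-f^*\big).$$

**Theorem 4.** On every connected graph, the following statements hold for admissible coefficients.

- (i) There are $\delta,c>0$, independent of $K$, $(\theta_k)$ and $(\beta_k)$, such that $|\beta_{k+1}-\beta_k|\le\delta\beta_k$ for all $k$ implies $\mathrm{Err}_K\ge c\min_{k<K}\beta_k^{2s}$.
- (ii) Let $(\theta_k)$ and $(\beta_k)$ be infinite sequences, with $\beta_k$ nonincreasing and $\beta_{k+1}/\beta_k\to1$. Then there is $c>0$ such that $\mathrm{Err}_K\ge c\,(K\ln K)^{-4s}$ for infinitely many $K$. □

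The proof is in Appendix C. Part (ii) covers every admissible nonincreasing power law, including (5) after a shift of the index. So $4s$ is the optimal exponent in that class. Part (i) also applies to coefficients tuned to the horizon. Neither part rules out better rates for horizon-dependent coefficients that change abruptly or fall far below $K^{-2}$.

## 5 Benchmark Problems

The experiments in [1] use least squares and logistic regression. Theorem 1 applies directly to least squares with a positive definite average Hessian, and to logistic regression with a ridge term. The following corollaries, proved in Appendix D, dispense with global strong convexity.

**Corollary 1.** Let the $f_i$ be convex quadratics, and let $f$ have a minimizer of norm at most $D$. Apply DNGD-R to $f_i+\frac{\epsilon}{2D^2}\|\cdot\|^2$. As $\epsilon\to0$, every agent obtains $f(\hat x_i)-f^*\le\epsilon$ in $\mathcal O(\sqrt{\kappa LD^2/\epsilon}\,\ln\epsilon^{-1})$ rounds. □

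**Corollary 2.** Let the $f_i$ be convex, smooth, and analytic near a minimizer $x^*$ with $\nabla^2f(x^*)\succ0$. Run constant-step DGD for a suitable number of rounds independent of $\epsilon$, and then run DNGD-R. With suitable instance-dependent parameters, every agent obtains accuracy $\epsilon$ in $\mathcal O(\ln\epsilon^{-1})$ rounds. □

Corollary 2 covers unregularized logistic regression with a nonempty compact solution set. In that case the feature vectors span $\mathbb R^d$, so the Hessian is positive definite.

## 6 Conclusion

A single run of distributed Nesterov gradient descent can determine the optimum far more accurately than its iterates approach it. For convex quadratics with a strongly convex average, a local weighted sum attains the optimal number of communication rounds. Under Assumption 1, convergence remains linear for analytic objectives. For gradients of order $s$, the exponent is $4s$, and this is optimal within the coefficient class of Theorem 4(ii). Noisy gradients, time-varying graphs and general horizon-dependent coefficients remain to be studied.

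## Appendix A. Proof of Lemma 1

We prove a more general estimate, which also yields Theorem 3.

### A.1 Setting and elementary facts

Translate so that $x^*=0$, and define

$$g=\nabla F(0),\qquad H=\nabla^2F(0),\qquad N(v)=\nabla F(v)-g-Hv.$$

Let $P$ be the orthogonal projector onto $\ker\mathcal L$. Then $Pg=0$, $0\preceq H\preceq LI$ and $PHP\succeq\mu P$. The nonzero eigenvalues of $\mathcal L$ lie in $[\gamma,\frac12]$, where $\gamma=1/(2\kappa)$.

We assume the following *local model*, with constants $\rho_0\in(0,\infty]$ and $M_0\ge0$. There is a series of multilinear maps $\hat N(v)=\sum_{p\ge2}N_p[v,\dots,v]$ such that, for $\|v\|,\|v'\|\le\rho_0$,

$$\sum_{p\ge2}p\|N_p\|\rho_0^{p-1}\le\frac\mu{20},\quad\|N(v)-N(v')\|\le\frac\mu{20}\|v-v'\|,\quad\|N(v)-\hat N(v)\|\le M_0\|v\|^s.\tag{10}$$

If $\rho_0=\infty$, then $N=\hat N=0$. If $M_0>0$, we require $m\ge2s+1$. We also assume that the integer $\Lambda\ge1$ satisfies

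$$8Z/\Lambda\le\rho_0,\qquad4hR\Lambda^{-m}\le\rho_0.\tag{11}$$

Under Assumption 2, the Taylor coefficients of $N$ act blockwise and satisfy $\|N_p\|\le L\rho^{1-p}$. Also $\sum_{p\ge2}pa^{p-1}\le3a$ for $0\le a\le\frac15$. Hence (10) holds with $\rho_0=\mu\rho/(60L)$ and $M_0=0$, and (8) implies (11).

Put $k_1=\Lambda k_0$ and

$$\tau_k=\frac rk,\qquad t_k=\frac{k_0}k,\qquad\sigma_k=\frac{k_1}k,\qquad A_k=\mathcal L+\beta_kH.$$

For $k\ge k_0$ we have $\tau_k\le\frac13$, $\beta_k=2\tau_k^2/\mu$ and $\beta_kL\le\gamma t_k^2/2$.

**Fact 1.** If $\beta L\le\gamma/2$, then $\Theta_\beta(x)=\frac12x^\top\mathcal Lx+\beta(F(x)-F(0))$ is $1$-smooth and $(\beta\mu/2)$-strongly convex.

*Proof.* Mollification preserves convexity, smoothness and Assumption 1, so we may assume that $F$ is $C^2$. Let $\tilde H$ be any Hessian of $F$, and write $x=\bar x+x_\perp$ with $\bar x=Px$. Then $\mu\|\bar x\|^2\le\bar x^\top\tilde H\bar x\le2x^\top\tilde Hx+2L\|x_\perp\|^2$. Therefore

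$$x^\top(\mathcal L+\beta\tilde H)x\ge\tfrac{\beta\mu}2\|\bar x\|^2+(\gamma-\beta L)\|x_\perp\|^2\ge\tfrac{\beta\mu}2\|x\|^2.$$

The smoothness constant is at most $\frac12+\beta L\le1$. □

In particular, $\tau_k^2I\preceq A_k\preceq I$.

For any sequence $x_k$, define $y_k$ as in (2) and define $q_k$ by $(1+\tau_k)y_k=x_k+\tau_kq_k$. The choice of $\theta_k$ in (5) gives

$$q_{k+1}=x_k+(x_{k+1}-x_k)/\tau_k.\tag{12}$$

The next fact is Nesterov's one-step estimate [15], with $0$ as the comparison point.

**Fact 2.** Let $\Theta$ be $1$-smooth and $\tau_k^2$-strongly convex, with $\Theta(0)=0$. If $x_{k+1}=y_k-\nabla\Theta(y_k)$, then

$$\Theta(x_{k+1})+\tfrac{\tau_k^2}2\|q_{k+1}\|^2\le(1-\tau_k)\Big(\Theta(x_k)+\tfrac{\tau_k^2}2\|q_k\|^2\Big).$$

*Proof.* Write $\tau=\tau_k$, $G=\nabla\Theta(y_k)$ and $\bar q=(1-\tau)q_k+\tau y_k$, so that $q_{k+1}=\bar q-G/\tau$. Combine the descent inequality, convexity between $y_k$ and $x_k$ with weight $1-\tau$, and strong convexity between $y_k$ and $0$ with weight $\tau$. This gives

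$$\Theta(x_{k+1})\le(1-\tau)\Theta(x_k)+\tau G^\top\bar q-\tfrac{\tau^3}2\|y_k\|^2-\tfrac12\|G\|^2.$$

Add $\frac{\tau^2}2\|\bar q-G/\tau\|^2$ and use $\|\bar q\|^2\le(1-\tau)\|q_k\|^2+\tau\|y_k\|^2$. □

**Fact 3.** Let $\varphi_k$ be a nonnegative combination of powers $k^{-p}$ with $0\le p\le6m$. Then $\varphi_{k+1}\ge(1-\tau_k/8)\varphi_k$. Consequently, if $a_k\le8\varphi_k$ and $a_{k+1}\le(1-\tau_k/4)a_k+\tau_k\varphi_k$, then $a_{k+1}\le8\varphi_{k+1}$.

This follows from $(1+1/k)^{-p}\ge1-p/k$ and $6m\le r/8$.

### A.2 The iterates enter the local region

We show that, for $k\ge k_0$,

$$\|x_k\|,\ \|y_k\|\le2\omega_k,\qquad\omega_k:=hRt_k^m+2Zt_k.\tag{13}$$

This step uses neither (10) nor (11).

Let $\zeta^2=g^\top\mathcal L^+g\le2\kappa\|g\|^2$. The definition of $h$ gives $\beta_k\zeta\le\tau_kt_kZ$. Let $\mathcal D(x)=F(x)-F(0)-g^\top x\ge0$ and $\|x\|_{\mathcal L}^2=x^\top\mathcal Lx$. Define

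$$W_k=\tfrac12\|x_k+\beta_k\mathcal L^+g\|_{\mathcal L}^2+\beta_k\mathcal D(x_k)+\tfrac{\tau_k^2}2\|q_k\|^2.$$

The first two terms sum to $\Theta_{\beta_k}(x_k)+\beta_k^2\zeta^2/2$. Let $W'$ be the same expression at $(x_{k+1},q_{k+1})$, with $\beta_k$ and $\tau_k$ unchanged. Fact 2 gives $W'\le(1-\tau_k)W_k+\tau_k\beta_k^2\zeta^2/2$.

Since $0\le\beta_k-\beta_{k+1}\le2\beta_k\tau_k/r$, Young's inequality yields

$$W_{k+1}\le\Big(1+\frac{\tau_k}2\Big)W'+\frac12\Big(1+\frac2{\tau_k}\Big)(\beta_k-\beta_{k+1})^2\zeta^2\le\Big(1-\frac{\tau_k}2\Big)W_k+\tau_k\beta_k^2\zeta^2.$$

Initially $q_{k_0}=x_{k_0}$, so $W_{k_0}\le R^2+\beta_{k_0}^2\zeta^2$. Induction with the first part of Fact 3 gives

$$W_k\le R^2t_k^{2m+2}+4\beta_k^2\zeta^2\le\tau_k^2\omega_k^2.$$

Hence $\|q_k\|\le\sqrt2\,\omega_k$. If $\|x_k\|\le2\omega_k$, then (12) gives

$$\|x_{k+1}\|\le2(1-\tau_k)\omega_k+\sqrt2\,\tau_k\omega_k\le2\omega_{k+1}.$$

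Since $y_k$ is a convex combination of $x_k$ and $q_k$, (13) follows. By (11), $\|y_k\|\le\rho_0$ for all $k\ge k_1$.

### A.3 An approximate solution that is polynomial in $1/k$

We identify a power series in $z$ with the function of $k$ obtained by setting $z=1/k$. For series with scalar, vector or matrix coefficients, put

$$\Big|\sum_ju_jz^j\Big|=\sum_j\|u_j\|k_1^{-j}.$$

This norm is submultiplicative. If $u$ has no terms of degree below $j$, then $\|u(k)\|\le|u|\sigma_k^j$ for $k\ge k_1$. By (10), $\hat N$ acts on series with $|v|\le\rho_0$ and is $(\mu/20)$-Lipschitz there.

The coefficient $\beta$ is a multiple of $z^\nu$ with $\nu=2$, and $|\beta|\le\gamma/(2L\Lambda^\nu)$. We keep the symbol $\nu$ because Theorem 2 uses the same construction with $\nu=1$.

**Step 1: the resolvent.** Put $J=(PHP)^+$, $\Pi=I-JH$ and $S=H-HJH$. We have $JHJ=J$ and $\|J\|\le1/\mu$. Thus

$$\|JH\|^2=\|JH^2J\|\le L/\mu,\qquad\|\Pi\|\le2\sqrt{L/\mu}.$$

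The matrix $H^{1/2}JH^{1/2}$ is an orthogonal projector, so $\|S\|\le L$. Define

$$\mathcal K=-J-\beta\,\Pi(I+\beta\mathcal L^+S)^{-1}\mathcal L^+\Pi^\top.$$

The inverse is a Neumann series of norm at most $2$. Since $Jg=0$ and $\Pi^\top g=g$, the series $\mathcal Kg$ has no terms of degree below $\nu$. Moreover,

$$|\mathcal K|\le\frac5\mu,\qquad|\mathcal Kg|\le b:=\frac{2Z}{\Lambda^\nu},\qquad(\mathcal L+\beta H)\mathcal K=-\beta I.\tag{14}$$

To check the identity, fix a vector $a$ and write $v=\mathcal Ka=\Pi w-Ja$, where $w=-\beta\mathcal L^+(Sw+\Pi^\top a)$. Then

$$Hv+a=Sw+\Pi^\top a=\Pi^\top(Hw+a).$$

Since $P\Pi^\top=0$ and $\mathcal LJ=0$, we obtain $\mathcal Lv=\mathcal Lw=-\beta(Hv+a)$, as required.

**Step 2: the difference operators.** Let $\mathcal P$ be the space of polynomials $u=\sum_{j=\nu}^mu_jz^j$. For $u\in\mathcal P$, define

$$(Yu)(k)=u(k)+\theta_k\big(u(k)-u(k-1)\big),\qquad(Eu)(k)=\frac{u(k+1)-(Yu)(k)}{\beta_k}.$$

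We claim that neither operator lowers the least degree, and that

$$|Yu-u|\le\frac{|u|}{50},\qquad|Eu|\le\frac\mu{25}|u|.\tag{15}$$

It suffices to consider $u=z^j$ with $j\le m$, for which $u(k\pm1)=z^j(1\pm z)^{-j}$. Since $k_1\ge150m$, we have $(1-1/k_1)^{-m-2}\le1.1$. Hence

$$|(1\pm z)^{-j}-1|\le\frac{1.1m}{k_1},\qquad|(1+z)^{-j}-2+(1-z)^{-j}|\le\frac{2.2m^2}{k_1^2}.$$

These series are divisible by $z$ and $z^2$, respectively. Also, $1-\theta=(2r+1)z/(1+rz)$ has norm at most $3.1r/k_1$, so $|\theta|\le2.1$. This proves the first bound in (15).

For the second bound, write

$$u(k+1)-(Yu)(k)=\big(u(k+1)-2u(k)+u(k-1)\big)+(1-\theta_k)\big(u(k)-u(k-1)\big).$$

This series is divisible by $z^{j+2}$ and has norm at most $4rm|u|/k_1^2$. Dividing by $\beta=2r^2z^2/\mu$ gives $|Eu|\le2m\mu|u|/r=\mu|u|/25$.

**Step 3: a fixed point.** On the ball $\{u\in\mathcal P:|u|\le2b\}$, define

$$\mathcal T(u)=u-Yu+\mathcal K\big(g+Eu+\hat N(Yu)\big).$$

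Here $|Yu|\le3b\le\rho_0$ by (11). By (14) and (15), we have $|\mathcal T(0)|\le b$, and the Lipschitz constant of $\mathcal T$ is at most

$$\frac1{50}+5\Big(\frac1{25}+\frac{1.02}{20}\Big)<\frac12.$$

Thus $|\mathcal T(u)|\le2b$, and $\mathcal T(u)$ has no terms of degree below $\nu$. Truncating $\mathcal T(u)$ at degree $m$ therefore defines a contraction of the ball into itself.

Let $u$ be its fixed point, and put $v=Yu$. Then $u-\mathcal T(u)$ has norm at most $2b$ and no terms of degree below $m+1$. By the identity in (14), the defect

$$d_k:=u(k+1)-v(k)+\mathcal Lv(k)+\beta_k\big(g+Hv(k)+\hat N(v(k))\big)$$

equals $A_k\,(u-\mathcal T(u))(k)$. Consequently, for $k\ge k_1$,

$$\|d_k\|\le2b\,\sigma_k^{m+1},\qquad\|u(k)\|,\ \|v(k)\|\le3b\,\sigma_k^\nu.\tag{16}$$

### A.4 The iterates follow the approximate solution

Let $e_k=x_k-u(k)$ and $\tilde e_k=y_k-v(k)$. Then $\tilde e_k=e_k+\theta_k(e_k-e_{k-1})$ and

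$$e_{k+1}=\tilde e_k-A_k\tilde e_k+p_k,\qquad p_k=-d_k-\beta_k\big(N(y_k)-\hat N(v(k))\big).$$

For $k\ge k_1$, both $y_k$ and $v(k)$ lie in the ball of radius $\rho_0$. By (10) and (16),

$$\|p_k\|\le\frac{\tau_k^2}{10}\|\tilde e_k\|+2b\,\sigma_k^{m+1}+\frac{2\tau_k^2M_0}\mu(6Zt_k^2)^s.\tag{17}$$

Define $\hat e_k$ by $(1+\tau_k)\tilde e_k=e_k+\tau_k\hat e_k$, and put

$$V_k=\big(e_k^\top A_ke_k+\tau_k^2\|\hat e_k\|^2\big)^{1/2}.$$

Both $\|e_k\|$ and $\|\tilde e_k\|$ are at most $V_k/\tau_k$.

Apply Fact 2 with $\Theta(e)=\frac12e^\top A_ke$ to the step without $p_k$. By (12), including $p_k$ adds $(p_k,p_k/\tau_k)$ to $(e_{k+1},\hat e_{k+1})$. Since $A_{k+1}\preceq A_k\preceq I$ and $\tau_{k+1}\le\tau_k$, we obtain

$$V_{k+1}\le(1-\tau_k/2)V_k+\sqrt2\,\|p_k\|.\tag{18}$$

Insert (17) and use $\sigma_k=\Lambda h\tau_k$. This gives $V_{k+1}\le(1-\tau_k/4)V_k+\tau_k\varphi_k$, where

$$\varphi_k=h(R+6Z)\sigma_k^m+\frac{3M_0}\mu\tau_k(6Zt_k^2)^s.$$

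At $k=k_1$, (13) and (16) give

$$V_{k_1}\le2\|e_{k_1}\|+\tfrac43\|\tilde e_{k_1}\|\le4(2\omega_{k_1}+3b)\le8hR+40Z\le8\varphi_{k_1}.$$

Fact 3 yields $V_k\le8\varphi_k$ for all $k\ge k_1$. Dividing by $\tau_k$, we conclude that

$$\|x_k-u(k)\|\le8\Lambda h^2(R+6Z)\sigma_k^{m-1}+\frac{24M_0}\mu(6Zt_k^2)^s.\tag{19}$$

Lemma 1 is the case $M_0=0$. □

## Appendix B. Proofs of Theorems 1–3

By (7), the readout preserves constants and annihilates $k^{-1},\dots,k^{-m}$. Hence, with $x^*=0$,

$$\|\hat x_i\|\le11^m\max_{m\ell\le k\le2m\ell}\|x_k-u(k)\|.\tag{20}$$

**Proof of Theorem 1.** Here $m\ell=22k_1$, so Lemma 1 and (20) give (9). The run ends at the index $2m\ell=2200\Lambda hm$. The complexity bounds follow from $f(\hat x_i)-f^*\le\frac L2\|\hat x_i-x^*\|^2$. □

**Proof of Theorem 2.** Now $k_0=rh^2$, $\beta_k=2\tau_k/\mu$ and $\beta_kL\le\gamma t_k/2$. Use Section A.3 with $\nu=1$. We have $Y=I$, and the bound on first differences gives $|Eu|\le1.1m\mu|u|/(2r)$. So (15) holds, and Step 3 gives (16) with $v=u$ and $b=2Z/\Lambda$.

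By Fact 1, the update $x\mapsto x-\nabla\Theta_{\beta_k}(x)$ is $(1-\tau_k)$-Lipschitz. It maps $0$ to $-\beta_kg$. Therefore $\|x_k\|\le\max\{R,2\|g\|/\mu\}\le R+hZ$.

For $k\ge k_1$ we have $N(u(k))=\hat N(u(k))$ and $\sigma_k=\Lambda h^2\tau_k$. Hence

$$\|e_{k+1}\|\le(1-\tau_k)\|e_k\|+\|d_k\|\le(1-\tau_k)\|e_k\|+4h^2Z\tau_k\sigma_k^m.$$

Also $\|e_{k_1}\|\le R+hZ+4Z$. Fact 3 gives $\|e_k\|\le8h^2(R+6Z)\sigma_k^m$. Again $m\ell=22k_1$, so (20) implies (9). □

**Proof of Theorem 3.** Let $\hat N$ consist of the Taylor terms of $\nabla F$ of degrees $2,\dots,\lceil s\rceil-1$, with $\hat N=0$ if $s\le2$. Assumption 3 gives

$$\|N_p\|\le M,\qquad\|N(v)-\hat N(v)\|\le M\|v\|^s,\qquad\|\nabla^2F(v)-H\|\le M\|v\|^{\min\{1,s-1\}}.$$

So (10) holds with $M_0=M$ and some $\rho_0>0$ depending only on $s,\mu,M$. Choose $\Lambda$ so that (11) holds with $\bar R$ and $\bar Z$.

Since $m-1\ge2s$, the right side of (19) is $\mathcal O(k^{-2s})$ uniformly over $\mathcal C_s$. For large $K$ we have $m\ell\ge\max\{k_1,K/2\}$. Then (20) gives $\|\hat x_i-x^*\|=\mathcal O(K^{-2s})$, and smoothness completes the proof. □

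## Appendix C. Proof of Theorem 4

We construct a quadratic instance on which one agent never evaluates its gradient near the minimizer. We then change its objective in the unvisited region.

**Step 1: the instance.** Let $\mathcal I$ be the middle third of $[\mu,L]$. Let $\phi$ be a unit eigenvector of $\mathbf L$ for $\lambda_n$, and choose an agent $j$ with $|\phi_j|\ge n^{-1/2}$. In coordinates $x^{(0)},\dots,x^{(Q)}$, set

$$f_i(x)=\frac12\sum_{l=0}^Qa_l(x^{(l)})^2-\zeta_0\phi_ix^{(0)},\qquad a_l\in\mathcal I.$$

Take $a_0=(\mu+L)/2$. The number $Q\ge1$ and the other $a_l$ are chosen below. Since $\sum_i\phi_i=0$, the minimizer is $0$.

Fix $\zeta_0>0$ with $\zeta_0\le\min\{\mu\bar R/4,\sqrt{\mu L}\,\bar Z/2\}$, and put

$$\chi_k=\eta\lambda_n+\beta_ka_0,\qquad\bar\xi_k=\zeta_0\beta_k/\chi_k,\qquad\bar\xi_{-1}=\bar\xi_0.$$

Agent $i$ starts with coordinate $0$ equal to $\bar\xi_0\phi_i$, and every other coordinate equal to $\bar R/(4\sqrt{nQ})$. Then $R\le\bar R/2$ and $Z\le\bar Z/2$.

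**Step 2: an unvisited ball forces an error.** Suppose that $0<\varrho\le1$ and $\|y_{j,k}\|\ge\varrho$ for all $k<K$. Let $\psi(x)=x^{(0)}\psi_0(\|x\|^2)$, where $\psi_0$ is smooth, $\psi_0(0)=1$, and $\psi_0=0$ on $[1,\infty)$. The derivatives of $\psi$ have bounds independent of the dimension.

Replace $f_j$ by $f_j+c_0\varrho^{s+1}\psi(\cdot/\varrho)$. For a small $c_0>0$, independent of $\varrho$ and $Q$, its Hessian stays between $\mu I$ and $LI$, and Assumption 3 holds. The new average has a gradient of norm $c_0\varrho^s/n$ at $0$. Its minimizer $x'$ therefore satisfies

$$\frac{c_0\varrho^s}{nL}\le\|x'\|\le\frac{c_0\varrho^s}{n\mu}.$$

After decreasing $c_0$ if necessary, the new instance lies in $\mathcal C_s$.

The two instances produce the same iterates and gradients for $K$ rounds. An agent $i\ne j$ therefore gives the same output on both. This output is at distance at least $\|x'\|/2$ from one of the two minimizers. By strong convexity,

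$$\mathrm{Err}_K\ge c\varrho^{2s}.\tag{21}$$

**Step 3: disagreement keeps agent $j$ away.** Coordinate $0$ of $x_{i,k}$ equals $\xi_k\phi_i$, where

$$\xi_{k+1}=(1-\chi_k)\upsilon_k+\chi_k\bar\xi_k,\qquad\upsilon_k=\xi_k+\theta_k(\xi_k-\xi_{k-1}).$$

Admissibility gives $\chi_k\ge\eta\lambda_n>0$ and $1-\chi_k\ge(1-\eta\lambda_n)(1-a_0/L)>0$. In this step, $C$ denotes constants depending only on these two lower bounds.

The difference $e_k=\xi_k-\bar\xi_k$ satisfies

$$e_{k+1}=(1-\chi_k)\big(e_k+\theta_k(e_k-e_{k-1})\big)+p_k,$$

where $p_k=\bar\xi_k-\bar\xi_{k+1}+(1-\chi_k)\theta_k(\bar\xi_k-\bar\xi_{k-1})$. If $e^+=(1-\chi)(e+\theta\Delta)$, direct expansion gives

$$\chi(e^+)^2+(1-\chi)(e^+-e)^2=(1-\chi)\big(\chi e^2+(1-\chi)\theta^2\Delta^2\big).$$

Set $U_k=\big(\chi_ke_k^2+(1-\chi_k)(e_k-e_{k-1})^2\big)^{1/2}/\bar\xi_k$. Suppose that the relative changes of $\beta$ into and out of the index $k$ are at most $\delta\le\frac12$. Then the relative changes of $\chi$, $1-\chi$ and $\bar\xi$ are at most $C\delta$, and $|p_k|\le C\delta\bar\xi_k$. Hence

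$$U_{k+1}\le(1+C\delta)\sqrt{1-\eta\lambda_n}\,U_k+C\delta,\qquad|\upsilon_k/\bar\xi_k-1|\le C(U_k+\delta).$$

Fix $\delta$ small enough that the first recursion contracts and its limiting bound makes the second right side less than $\frac12$. In case (i), $U_0=0$, so $\upsilon_k\ge\bar\xi_k/2$ for all $k$. In case (ii), the same holds for all $k$ beyond some $k_2$. For these $k$,

$$\|y_{j,k}\|\ge\frac{\zeta_0\beta_k}{2\sqrt n}.\tag{22}$$

Since $\beta_k\le1/L$, (21) and (22) prove (i).

**Step 4: proof of (ii).** Each coordinate $l\ge1$ stays in consensus. Its value in $y_{i,k}$ is $\pi_k(a_l)$ times its initial value, where $\pi_k$ is a polynomial with $\pi_k(0)=1$. We consider two cases.

*Case $\sum_kk\beta_k=\infty$.* Take $Q=1$, and choose $a_1\in\mathcal I$ that is not a root of $\pi_0,\dots,\pi_{k_2}$. By (22) and monotonicity, Step 2 applies with $\varrho=c\beta_K$. Divergence of the series forces $\beta_K\ge(K\ln K)^{-2}$ for infinitely many $K$. Now apply (21).

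*Case $\sum_kk\beta_k<\infty$.* Put $B=2eL/|\mathcal I|$, where $|\mathcal I|$ is the length of $\mathcal I$, and $A=L(1+B^2)$. Run the scalar recursion defining $\pi_k(a)$ from $x_{-1}=x_0=1$, for complex $a$ with $|a|\le A$. Let $D_k=1+\max_{i\le k}|x_i-x_{i-1}|$. Then

$$|\pi_k(a)|\le(k+1)D_k,\qquad D_{k+1}\le\big(1+A(k+1)\beta_k\big)D_k.$$

Hence $|\pi_k(a)|\le C'K$ for all $k<K$, with $C'$ independent of $K$.

For large $K$, take $Q=\lceil\log_BK\rceil$ equally spaced points $a_1,\dots,a_Q$ spanning $\mathcal I$. Their Lagrange basis polynomials, evaluated at $0$, have absolute sum at most

$$\Big(\frac{L(Q-1)}{|\mathcal I|}\Big)^{Q-1}\frac{2^{Q-1}}{(Q-1)!}\le B^Q\le BK.$$

By Hermite's formula, the interpolation error of $\pi_k$ at $0$ is the average over the circle $|a|=A$ of $\pi_k(a)\prod_l\frac{-a_l}{a-a_l}$. Its modulus is at most $C'KB^{-2Q}\le C'/K\le\frac12$.

Since $\pi_k(0)=1$, we obtain $\max_l|\pi_k(a_l)|\ge1/(2BK)$ for every $k<K$. Thus $\|y_{j,k}\|\ge c/(K\sqrt Q)\ge K^{-2}$ for large $K$, and (21) gives $\mathrm{Err}_K\ge cK^{-4s}$. □

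## Appendix D. Proofs of the Corollaries

**Proof of Corollary 1.** Assume $\epsilon\le LD^2$. The regularized objectives are $2L$-smooth and satisfy Assumption 1 with $\mu=\epsilon/D^2$. Their average has a minimizer of norm at most $D$, so $R$ is bounded and $Z=\mathcal O(\epsilon^{-1/2})$. An $\epsilon/2$-accurate point for the regularized problem is $\epsilon$-accurate for (1). Apply Theorem 1. □

**Proof of Corollary 2.** Let $x^*=0$ and $H_i=\nabla^2f_i(0)$. Choose $\mu>0$ with $\nabla^2f(0)\succeq2\mu I$. Choose $\rho_1>0$ such that $\nabla^2f_i\succeq H_i-\mu I$ on the ball of radius $2\rho_1$.

Add $L\max\{\|x\|-\rho_1,0\}^2$ to every $f_i$. This term is convex and $2L$-smooth, and its Hessian is at least $LI$ when $\|x\|\ge2\rho_1$. The modified functions therefore have Hessians at least $H_i-\mu I$ almost everywhere, and they satisfy Assumptions 1 and 2. Choose their smoothness bound large enough that $8Z\le\rho_1$. This fixes $h$.

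For the modified problem, $\Theta_\beta\ge-\beta^2\zeta^2/2$ and $\Theta_\beta(0)=0$. By Fact 1, the minimizer $x_\beta$ of $\Theta_\beta$ satisfies $\|x_\beta\|^2\le2\beta\zeta^2/\mu$. Fix a small $\beta$ with $4h\|x_\beta\|<\rho_1$.

The modification vanishes near $x_\beta$. So $x_\beta$ is a strict local minimizer, and hence the unique minimizer, of the original convex function $\Theta_\beta$. Constant-step DGD is gradient descent on that function and converges to $x_\beta$. After finitely many rounds we therefore have $4hR\le\rho_1$.

Start DNGD-R from this point. By (13), the run for the modified problem satisfies $\|y_k\|\le2hR+4Z\le\rho_1$ for every $m$ and $k$. It thus coincides with the run for the original problem, and Theorem 1 applies. □

## References

[1] Z. Ren, L. Wang and G. Shi, "Distributed Nesterov Flows for Multi-agent Optimization (Extended Version)," arXiv:2604.17311, 2026.

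[2] A. Nedić and A. Ozdaglar, "Distributed Subgradient Methods for Multi-agent Optimization," *IEEE Transactions on Automatic Control*, vol. 54, no. 1, 2009.

[3] K. Yuan, Q. Ling and W. Yin, "On the Convergence of Decentralized Gradient Descent," *SIAM Journal on Optimization*, vol. 26, no. 3, 2016.

[4] W. Shi, Q. Ling, G. Wu and W. Yin, "EXTRA: An Exact First-order Algorithm for Decentralized Consensus Optimization," *SIAM Journal on Optimization*, vol. 25, no. 2, 2015.

[5] G. Qu and N. Li, "Accelerated Distributed Nesterov Gradient Descent," *IEEE Transactions on Automatic Control*, vol. 65, no. 6, 2020.

[6] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee and L. Massoulié, "Optimal Algorithms for Smooth and Strongly Convex Distributed Optimization in Networks," in *Proceedings of the International Conference on Machine Learning*, 2017.

[7] D. Kovalev, A. Salim and P. Richtárik, "Optimal and Practical Algorithms for Smooth and Strongly Convex Decentralized Optimization," in *Proceedings of Neural Information Processing Systems*, 2020.

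[8] H. Li, C. Fang, W. Yin and Z. Lin, "Decentralized Accelerated Gradient Methods with Increasing Penalty Parameters," *IEEE Transactions on Signal Processing*, vol. 68, 2020.

[9] D. Jakovetić, J. Xavier and J. M. F. Moura, "Fast Distributed Gradient Methods," *IEEE Transactions on Automatic Control*, vol. 59, no. 5, 2014.

[10] A. V. Fiacco and G. P. McCormick, *Nonlinear Programming: Sequential Unconstrained Minimization Techniques*. Wiley, 1968.

[11] F. Bach, "On the Effectiveness of Richardson Extrapolation in Data Science," *SIAM Journal on Mathematics of Data Science*, vol. 3, no. 4, 2021.

[12] L. Versini, P. Mangold and A. Dieuleveut, "Tight Analysis of Decentralized SGD: A Markov Chain Perspective," arXiv:2601.07021, 2026.

[13] H. E. Salzer, "A Simple Method for Summing Certain Slowly Convergent Series," *Journal of Mathematics and Physics*, vol. 33, 1954.

[14] W. Su, S. Boyd and E. Candès, "A Differential Equation for Modeling Nesterov's Accelerated Gradient Method: Theory and Insights," *Journal of Machine Learning Research*, vol. 17, 2016.

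[15] Y. Nesterov, *Introductory Lectures on Convex Optimization: A Basic Course*. Kluwer, 2004.

[16] H. Attouch, A. Balhag, Z. Chbani and H. Riahi, "Damped Inertial Dynamics with Vanishing Tikhonov Regularization: Strong Asymptotic Convergence towards the Minimum Norm Solution," *Journal of Differential Equations*, vol. 311, 2022.
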